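# An Accuracy–Dissipation Limit for Model-Free Output Tracking beyond Relative Degree One

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tan and Pu showed that high-frequency dither makes an unknown relative-degree-one plant with bounded internal dynamics track references of amplitude at most $R$ and speed at most $D$ to any prescribed accuracy. This paper determines what remains of that guarantee at higher relative degree. Suppose that the input vector field preserves a volume form, and let $\Lambda>0$ bound the total rate at which the plant and the controller contract volume. We prove that any finite-dimensional, continuously differentiable output feedback that keeps the states bounded from a positive-measure set of initial conditions has a worst-case ultimate error of at least $(2R/\pi)\arctan(\pi D/(2R\Lambda))$. Gain, dither waveform and dither frequency matter only through $\Lambda$. In particular, a first-order actuator lag $\tau$ imposes an error of at least $(1-O(\tau))D\tau$ on every tuning of the original controller. The bound tends to $D/\Lambda$ for large $R$, and this value is sharp in every relative degree above one. For a class of nonlinear plants with constant unknown input gain and no internal dynamics, a dither controller that measures only the squared error attains every tolerance above it. For the second-order plants in this class with damping $c>0$, the original controller, retuned, attains $1.62D/c$.

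## 1 Introduction

High-frequency dither can stand in for knowledge of a plant. It stabilises systems through vibration [2], and it produces feedback of the correct sign when the control direction is unknown [4,5]. Wang, Tan and Pu [1] used it to obtain semiglobal practical exponential tracking for nonlinear plants of relative degree one. Their controller has a single integrator, contains no filter, and measures only the squared tracking error. Their references need only be bounded and Lipschitz. Every tolerance is reached by tuning, and the authors propose higher relative degree as a direction for extension.

Several designs already handle higher relative degree. Funnel control does so with the signed error and a chain of filters [6]. Extremum seeking has been combined with full-state backstepping [7] and applied to static objectives for mechanical systems, both with damping [8] and without it [9]. These works give sufficient conditions. They leave open whether stronger or faster dither could replace the filters or the damping, and how much of either a given accuracy requires.

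The closest obstructions concern stability. By Liouville's formula, a linear plant with $CB=0$ can be stabilised by a time-varying output gain only if its state matrix has negative trace; see [10,11]. The same trace condition governs vibrational stabilisation [2,3]. Volume growth also underlies data-rate theorems [12,13], and related entropy arguments extend Bode's integral to nonlinear loops [14]. Accuracy limits under a gain constraint were recently given in [15]. We borrow the volume argument and use it to bound the tracking error when gain and frequency are unrestricted.

The main contribution is a pair of matching bounds. For plants of relative degree at least two whose input preserves a volume form, Theorem 1 shows that a tolerance $\delta\ll R$ requires volume contraction at a rate of about $D/\delta$. The proof lets the reference move away from the output according to $\dot y_d\approx(D/\delta)(y_d-y)$. This motion respects the speed limit while tracking succeeds, and it expands volume at rate $D/\delta$. Theorem 2 attains the limit, for plants in an output-feedback form of any relative degree $r\ge2$, using only cost measurements. Theorem 3 shows that, for damped second-order plants of this form, the controller of [1] comes within a factor $1.62$ of the large-$R$ limit.

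**Notation:** $|\cdot|$ is the Euclidean norm, and $\langle\cdot\rangle$ is the mean over the phase $\theta\in[0,2\pi]$. For an integer $N\ge1$, put
$$I_N=\int_0^1\sqrt{1-s^{2N}}\,ds .$$
Then $I_1=\pi/4$, $I_2=0.8740\ldots$, and $2N/(2N+1)\le I_N\le1$. Equations containing $\dot y_d$ hold almost everywhere.

## 2 Problem Setting

Consider the single-input single-output plant
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f,g,h$ are of class $C^1$.

**Assumption 1.** $L_gh\equiv0$, and there is a $C^1$ function $m>0$ with $\operatorname{div}(mg)\equiv0$. △

The *contraction rate of the plant* is
$$c_p(x)=-\frac{\operatorname{div}(mf)(x)}{m(x)}.$$

**Remark 1.** Assumption 1 holds for every plant in a global normal form of relative degree at least two. If $b$ is the $C^1$ input gain, take $m=1/|b|$. For a linear plant, $m=1$ and $c_p$ is minus the sum of the poles.

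The references are those of [1].

**Assumption 2.** The reference $y_d$ is absolutely continuous, with $|y_d|\le R$ and $|\dot y_d|\le D$ for given $R,D>0$. △

We allow all controllers of the form
$$\dot z=F(t,z,y,y_d),\qquad u=G(t,z,y,y_d), \tag{2}$$
where $z$ has any finite dimension, possibly zero. The maps $F,G$ and their first derivatives in $(z,y,y_d)$ are continuous. They may depend on the plant, and their size is unrestricted. The *dissipation of the controller* is
$$\Lambda_c=\sup\,(-\operatorname{div}_zF).$$

A linear filter contributes minus the sum of its poles to $\Lambda_c$. Memoryless laws and integrators of measured signals contribute nothing. With $e=y-y_d$ and $J=e^2$, the controller of [1] is
$$\dot{\hat v}=-KJ\sin\omega t,\qquad v=\hat v+a\sin\omega t,\qquad u=\dot v+\lambda v. \tag{3}$$
It has $\Lambda_c=0$ for all $K,a,\omega,\lambda$. The same holds with any other smooth cost or dither waveform.

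**Control objective.** A controller *attains the tolerance* $\delta>0$ if there is a set $X_0$ of initial states $(x(0),z(0))$, of positive Lebesgue measure, with the following property. For every reference satisfying Assumption 2, every solution starting in $X_0$ is forward complete and bounded, and
$$\limsup_{t\to\infty}|e(t)|\le\delta .$$

This is weaker than the objective of [1], which asks for an exponential envelope on a prescribed ball of initial states. A lower bound for the present objective therefore applies to that one as well.

The upper bounds concern plants of relative degree $r\ge2$ of the form
$$
\begin{aligned}
\dot\eta&=q(\eta,y),\qquad y=x_1,\\
\dot x_1&=x_2-cx_1,\\
\dot x_i&=x_{i+1}+\ell_i(\eta,y),\qquad 2\le i<r,\\
\dot x_r&=\ell_r(\eta,y)+bu .
\end{aligned}\tag{4}
$$
The $C^1$ maps $q,\ell_i$ and the constants $c\in\mathbb R$ and $b\ne0$ are unknown, and $\eta$ may be absent. The class contains every equation
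$$y^{(r)}+cy^{(r-1)}+c_2y^{(r-2)}+\dots+c_ry=\ell(\eta,y)+bu$$
with constant coefficients. Internal dynamics, when present, satisfy the condition used in [1].

**Assumption 3.** There are a $C^1$, positive definite, radially unbounded $W$, a function $\alpha\in\mathcal K_\infty$, a continuous nondecreasing $\sigma\ge0$ and a constant $c_0\ge0$ such that
$$\nabla W(\eta)\cdot q(\eta,y)\le-\alpha(W(\eta))+\sigma(|y|)+c_0 .\qquad\triangle$$

Bounds on $\eta(0)$ and $y$ then give a bound on $\eta$. Moreover, if $\limsup|e|<R$, then $(\eta,y)$ eventually remains in the compact set
$$\mathcal C=\{(\eta,y):\ |y|\le2R,\ \alpha(W(\eta))\le\sigma(2R)+c_0+1\},$$
which does not depend on the controller.

## 3 Main Results

This section first states the accuracy limit. It then constructs a controller that reaches the limit and compares it with (3).

### 3.1 Accuracy Limit

For $\Lambda>0$, define
$$\underline\delta(\Lambda)=\frac{2R}{\pi}\arctan\frac{\pi D}{2R\Lambda}\ \ge\ \frac D\Lambda\left(1-\frac{\pi^2D^2}{12R^2\Lambda^2}\right). \tag{5}$$

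**Theorem 1.** Suppose that Assumption 1 holds and that a controller (2) attains a tolerance $\delta<R$. Let $\Lambda_p$ be a constant such that $\limsup_{t\to\infty}c_p(x(t))\le\Lambda_p$ along all the solutions in the control objective. Then
$$\Lambda_p+\Lambda_c\ \ge\ \mu(\delta):=\frac{\pi D}{2R}\cot\frac{\pi\delta}{2R}. \tag{6}$$
For finite $\Lambda_c$, this says that $\Lambda_p+\Lambda_c>0$ and $\delta\ge\underline\delta(\Lambda_p+\Lambda_c)$. □

**Proof:** See Appendix A.

**Remark 2.** At relative degree one, the closed-loop divergence contains the additional term $L_gh\,\partial G/\partial y$. For (3), with $b=L_gh$, this term is $-2Kbe\sin\omega t$. The dither adds a ripple of about $ab\sin\omega t$ to $e$, so the mean of the term is about $-Kab^2$. This is the damping coefficient found by averaging in [1]. The dither in [1] thus works by generating volume contraction, and Assumption 1 removes the term through which it does so.

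The next result concerns the normal form used in [1], preceded by an actuator lag.

**Corollary 1.** Consider
$$\dot\eta=q(\eta,y),\qquad \dot y=\ell(\eta,y)+b(\eta,y)u_a,\qquad \tau\dot u_a=-u_a+u,$$
where $\tau>0$, the maps $q,\ell,b$ are $C^1$, $b$ never vanishes, and Assumption 3 holds. There is $C\ge0$, independent of $\tau$ and of the controller, such that every tolerance attained with $\Lambda_c\le0$ satisfies
$$\delta\ge\underline\delta(1/\tau+C)=(1-O(\tau))\,D\tau .$$
In particular, this holds for every tuning of (3). □

**Proof:** Assumption 1 holds with $m=1/|b|$. Since $mbu_a=\pm u_a$ does not depend on $y$,
$$c_p=\frac1\tau-|b|\left[\operatorname{div}_\eta\frac{q}{|b|}+\frac{\partial}{\partial y}\frac{\ell}{|b|}\right].$$
Let $C$ bound the absolute value of the second term on $\mathcal C$. Apply Theorem 1 if $\delta<R$. Otherwise the claim follows from $\underline\delta<R$. ∎

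### 3.2 Controller Design

Prescribe the dissipation $\Lambda_c\in\mathbb R$ and an integer $N\ge1$. The design parameters are $\lambda,\kappa,a,\Omega,\omega>0$. Put
$$l=\lfloor r/2\rfloor,\qquad S(\theta)=\sin^{2r-1}\theta,\qquad K=\frac{\kappa}{2a\langle S^2\rangle},\qquad \gamma=\Lambda_c-2l\lambda .$$
The controller is
$$
\begin{aligned}
\dot{\hat v}&=-\gamma\hat v-KJ^NS(\omega t),\\
\dot z_j&=-\lambda z_j+j\Omega\,\tilde z_j,\\
\dot{\tilde z}_j&=-\lambda\tilde z_j+j\Omega\,(\hat v-z_j),\qquad j=1,\dots,l,\\
u&=\Big(\frac d{dt}+\lambda\Big)^{r-1}v_f+a\frac{d^r}{dt^r}S(\omega t),
\end{aligned}\tag{7}
$$
where
$$v_f=\sum_{j=1}^l\alpha_jz_j,\qquad \alpha_j=\prod_{1\le i\le l,\ i\ne j}\frac{i^2}{i^2-j^2}.$$

By partial fractions, the transfer function from $\hat v$ to $v_f$ is
$$\prod_{j=1}^l\frac{j^2\Omega^2}{(s+\lambda)^2+j^2\Omega^2}.$$
Evaluation at $s=-\lambda$ gives $\sum_j\alpha_j=1$. The relative degree of this transfer function is $2l\ge r-1$. Hence $v_f,\dots,v_f^{(r-2)}$ are linear functions of the resonator states $(z_j,\tilde z_j)$, and $v_f^{(r-1)}$ is a linear function of these states and $\hat v$. No measurement is differentiated. Thus (7) has the form (2), with dissipation exactly $\gamma+2l\lambda=\Lambda_c$.

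**Remark 3.** Dynamic compensation in extremum seeking goes back to [16]. Making the compensator proper with fast real poles would use a large amount of dissipation. The lightly damped resonators in (7) use only $2l\lambda$, however large $\Omega$ is. The averaged error then behaves like a stiff oscillator in the potential $e^{2N}$, and nearly all of $c+\Lambda_c$ is available to damp it.

### 3.3 Tracking Guarantees

**Theorem 2.** Consider (4) and (7) under Assumptions 2 and 3. Suppose that $\Lambda:=c+\Lambda_c>0$, and let
$$\Delta>0,\qquad 0<\rho<\frac{\Lambda}{N+1},\qquad \delta>\frac{D}{I_N\Lambda}.$$
Choose, in this order, $\lambda$ sufficiently small, $\kappa$ sufficiently large, $a$ sufficiently small, and $\Omega$ and $\omega$ sufficiently large. Then there is a neighbourhood $\mathcal U$ of the zero resonator state with the following property. For every admissible reference, every solution with $|(\eta,x,\hat v)(0)|\le\Delta$ and initial resonator state in $\mathcal U$ is forward complete and bounded, and
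$$|e(t)|\le \mathrm e^{-\rho t}|e(0)|+\delta,\qquad t\ge0. \qquad\square\tag{8}$$

**Proof:** See Appendix C.

As in [1], the parameter thresholds depend on the plant, while the control law uses neither a model nor the sign of $b$. It does use $r$. Any pair $(\rho,\delta)$ is reached by taking $\Lambda_c$ large enough.

**Corollary 2.** Consider (4) under Assumption 3. Let $\delta^*$ be the infimum of the tolerances attained by controllers (2) of dissipation at most $\Lambda_c$, and suppose $\Lambda=c+\Lambda_c>0$. Then
$$\underline\delta(\Lambda+C_q)\le\delta^*\le\frac D\Lambda,\qquad C_q=\max_{\mathcal C}|\operatorname{div}_\eta q|.$$
Consequently $\Lambda_c\delta^*\to D$ as $\Lambda_c\to\infty$. Without internal dynamics, $C_q=0$, and $\delta^*\to D/\Lambda$ as $R\to\infty$ for each fixed $\Lambda$. □

**Proof:** With $m=1$ we have $c_p=c-\operatorname{div}_\eta q$, so Theorem 1 gives the lower bound. Theorem 2 and $I_N\to1$ give the upper bound. The limits follow from (5). ∎

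In these two limits, a controller that knows the plant and measures $y$ and $y_d$ separately does no better than one that measures only $J$.

The last theorem concerns the original control law.

**Theorem 3.** Consider (4) with $r=2$ and the controller (3), under Assumptions 2 and 3. Fix $a>0$, $0<\lambda<c$, $\Delta>0$ and
$$\delta>\frac{\sqrt2}{I_2}\,\frac{D}{c-\lambda},\qquad\text{where }\frac{\sqrt2}{I_2}<1.62 .$$
Set $K=\kappa\omega$. Choose $\kappa$ sufficiently large, and then $\omega$ sufficiently large. Then, for every admissible reference, every solution with $|(\eta,x,\hat v)(0)|\le\Delta$ is forward complete and bounded, and
$$|e(t)|\le3^{1/4}\,\mathrm e^{-(c-\lambda)t/3}|e(0)|+\delta,\qquad t\ge0. \qquad\square\tag{9}$$

**Proof:** See Appendix D.

**Remark 4.** In [1], $K$ is fixed as $\omega\to\infty$, whereas here it grows with $\omega$. The restoring force is then the classical effective-potential force of Kapitza, which is also the mechanism in [8].

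**Remark 5.** The limit depends on Assumption 2 placing no bound on the acceleration of the reference. Suppose that $\dot y_d$ is also Lipschitz, with a fixed constant. In Appendix C, replace $P=p/k$ by $P=(p-\dot y_d)/k$. The disturbance $d$ then vanishes, and the new term $-(\ddot y_d+c_*\dot y_d)/k$ joins the $O(1/k)$ remainder. Lemma 2 applies with arbitrarily small $D$, so Theorem 2 holds for every $\delta>0$ on this smaller class of references.

**Remark 6.** Theorem 1 does not cover resets, sampling, delays or discontinuous feedback, nor guarantees that hold for only one initial controller state. Theorems 2 and 3 place no bound on the input amplitude.

## 4 Illustrative Examples

The figures below are evaluations of the bounds in Section 3.

### 4.1 Stirred-Tank Reactor with Actuator Lag

Consider the reactor of [1, Section 4.1], with a lag added to the thermal input:
$$
\begin{aligned}
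\dot x_1&=-k_R(T)x_1+\tfrac{1.1}{60}(1-x_1),&\quad \dot x_2&=k_R(T)x_1-\tfrac{1.1}{60}x_2,\\
\dot T&=209.2\,k_R(T)x_1-\tfrac{1.25}{60}T+u_a,&\tau\dot u_a&=-u_a+u .
\end{aligned}
$$
Here $k_R(T)=\exp(25-8700/T)/60$ for $T>0$, extended by zero. Take $y=T-300$, $R=5$ and $D=10$. This reference class contains the temperature profile $300+5\sin2t$ used in [1].

With $m=1$,
$$c_p=\frac1\tau+\frac{3.45}{60}+k_R(T)-209.2\,k_R'(T)x_1 .$$
If a tolerance below $5$ is attained, then eventually $T\le310$, so $k_R(T)<10^{-3}$. Also $x_1$ is eventually positive, and $k_R'\ge0$. We may therefore take $\Lambda_p=1/\tau+0.06$.

By Theorem 1, no tuning of (3) attains a tolerance below $0.96$ K when $\tau=0.1$ s, or below $3.96$ K when $\tau=1$ s. Without the lag, [1] attains every positive tolerance.

### 4.2 Damped Mass with Unknown Force

Let $\ddot y+\dot y=\ell(y)+bu$, with $D=1$ and $R=10$, and consider controllers with $\Lambda_c=0$. The following values hold for every $\ell\in C^1$ and every $b\neq0$.

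| Controller | Tolerance |
|---|---|
| (3), tuned by Theorem 3 | attains $1.62$ |
| (7) with cost $J$ | attains $1.28$ |
| (7) with cost $J^2$ | attains $1.15$ |
| (7) with cost $J^N$, $N$ large | attains any value above $1$ |
| any controller (2) with $\Lambda_c=0$ | cannot attain $0.99$ |

## 5 Conclusion

For plants of relative degree at least two whose input preserves a volume form, the accuracy with which smooth feedback tracks Lipschitz references is limited by the available volume contraction. For the plants (4), the least controller dissipation needed for tolerance $\delta$ is asymptotic to $D/\delta$ as $\delta\to0$, and cost measurements suffice to reach it. The exact optimum at finite $R$, and the exact optimal constant for the original controller, remain open.

## Appendix A. Proof of Theorem 1

We first construct a reference generator that obeys both bounds in Assumption 2 and expands a weighted volume. We then apply Liouville's formula to the closed loop together with this generator. Put $\nu=\pi/(2R)$ and $\psi(s)=\cos\nu s$.

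### A.1 Reference Generator

**Lemma 1.** Let $0<\delta_1<\delta_2<R$. There are a smooth $w:\mathbb R\times(-R,R)\to[-D,D]$ and a constant $C$ such that

1. $|w(y,s)|\le C(R-|s|)$ everywhere;
2. $\partial_s\big(\psi(s)w(y,s)\big)=\mu(\delta_2)\psi(s)$ whenever $|y-s|\le\delta_1$. □

**Proof:** Define
$$\vartheta_0(y)=\begin{cases}\sin(\nu y)/\cos(\nu\delta_2),&|y|\le R-\delta_2,\\ \operatorname{sgn}y,&\text{otherwise.}\end{cases}$$
This function is continuous, odd and nondecreasing.

On $[-R-\delta_2,R-\delta_2]$ we have $\vartheta_0(y)\ge\sin(\nu y)/\cos(\nu\delta_2)$. Indeed, equality holds for $y\ge-R+\delta_2$, and on the rest of the interval $\sin\nu y=-\cos\nu(y+R)\le-\cos\nu\delta_2$. Hence, for $|s|<R$ and $y\ge s-\delta_2$,
$$\vartheta_0(y)\ge\vartheta_0(s-\delta_2)\ge\sin\nu s-\tan(\nu\delta_2)\cos\nu s .$$
Together with oddness, this gives
$$|\sin\nu s-\vartheta_0(y)|\le\tan(\nu\delta_2)\cos\nu s\qquad\text{if }|y-s|\le\delta_2. \tag{10}$$

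Let $\varepsilon=(\delta_2-\delta_1)/3$. Let $\vartheta$ be the convolution of $\vartheta_0$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Then (10) holds for $\vartheta$ when $|y-s|\le\delta_1+\varepsilon$. Also $\vartheta(y)=\operatorname{sgn}y$ when $|y|\ge R-\delta_2+\varepsilon$.

Choose a smooth cutoff $\chi_0$ with values in $[0,1]$, equal to one on $[-\delta_1,\delta_1]$ and to zero outside $[-\delta_1-\varepsilon,\delta_1+\varepsilon]$. Set
$$w(y,s)=D\,\chi_0(y-s)\,\frac{\sin\nu s-\vartheta(y)}{\tan(\nu\delta_2)\cos\nu s}.$$
Then $|w|\le D$. Differentiation gives property 2, because $\mu(\delta_2)=D\nu\cot\nu\delta_2$.

If $s\ge R-\varepsilon$ and $\chi_0(y-s)\ne0$, then $y\ge R-\delta_2+\varepsilon$, so $\vartheta(y)=1$. Since
$$\frac{1-\sin\nu s}{\cos\nu s}=\tan\frac{\nu(R-s)}2,$$
property 1 holds for $s\ge R-\varepsilon$. The case $s\le-R+\varepsilon$ is symmetric. For the remaining $s$ it follows from $|w|\le D$. ∎

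### A.2 Volume Balance

Suppose that $\Lambda_p+\Lambda_c<\mu(\delta)$. By continuity, choose $\delta<\delta_1<\delta_2<R$ with $\Lambda_p+\Lambda_c<\mu(\delta_2)$. Append to (1)–(2) the equation
$$\dot y_d=w(h(x),y_d).$$
Write $\xi=(x,z,y_d)$, and let $\mathcal V(t,\xi)$ be the resulting vector field on $\{|y_d|<R\}$.

Take $\xi(0)\in X_0\times(-R,R)$, and let $[0,T)$ be the maximal interval of existence. The component $y_d$ is $D$-Lipschitz. It is therefore an admissible reference, after extension by a constant if $T<\infty$. By uniqueness, $(x,z)$ is the closed-loop solution for this reference, so it is bounded.

By property 1, $R-|y_d(t)|\ge\mathrm e^{-Ct}(R-|y_d(0)|)$. Hence $T=\infty$. The control objective now gives $|e(t)|\le\delta_1$ for all large $t$.

Let $M(\xi)=m(x)\psi(y_d)$. The weighted divergence of $\mathcal V$ is
$$
\mathcal D:=\frac{\operatorname{div}_\xi(M\mathcal V)}{M}
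=-c_p+G\,\frac{\operatorname{div}(mg)}m+\frac{\partial G}{\partial y}L_gh+\operatorname{div}_zF+\frac{\partial_s(\psi w)}{\psi}.
$$
The second and third terms vanish by Assumption 1. By property 2, each of the solutions above satisfies
$$\liminf_{t\to\infty}\mathcal D(t,\xi(t))\ge\mu(\delta_2)-\Lambda_p-\Lambda_c>0. \tag{11}$$

Let $B_j$ be the set of points of $X_0\times(-R,R)$ whose solutions satisfy $|(x,z)|\le j$ for all $t\ge0$. These sets are relatively closed, hence measurable, and they cover $X_0\times(-R,R)$. Some $B_j$ therefore has positive measure.

The time-$t$ map $\Phi_t$ is a $C^1$ diffeomorphism from an open set containing $B_j$ onto its image. Liouville's formula gives
$$
\int_{B_j}M(\xi)\exp\Big(\int_0^t\mathcal D(t',\Phi_{t'}\xi)\,dt'\Big)d\xi
=\int_{\Phi_t(B_j)}M
\le\int_{\{|(x,z)|\le j,\ |y_d|<R\}}M .
$$
The right-hand side is finite and independent of $t$. By (11), the integrand on the left tends to infinity at every point of $B_j$. This contradicts Fatou's lemma and proves (6). ∎

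## Appendix B. A Stiff Oscillator Estimate

Theorems 2 and 3 both reduce to the following lemma. Its proof uses the standard correction-term method of averaging [18]. The disturbance is merely measurable, so it may resonate with either the oscillator or the dither.

Fix an integer $N\ge1$, constants $c_*,D>0$, and a continuous $2\pi$-periodic function $\phi$. For $\chi=(E,P)\in\mathbb R^2$, put
$$A=(E^{2N}+P^2)^{1/(2N)},\qquad X=(P,\,-NE^{2N-1}),\qquad Z=(1,\,-N\phi(\theta)E^{N-1}).$$
Consider
$$\dot\chi=kX(\chi)-c_*(0,P)+Q(\omega t,\chi)+Z(\omega t,\chi)\,d(t)+\varrho(t), \tag{12}$$
where $d$ and $\varrho$ are measurable and $|d|\le D$. Define
$$\rho_*=\frac{c_*}{N+1},\qquad \delta_*=\frac{D\,\langle\sqrt{1+\phi^2}\rangle}{I_Nc_*}.$$

**Lemma 2.** For all $\bar A,\varepsilon>0$ there are $k_0,\varepsilon_0>0$ with the following property. Let $k\ge k_0$, and let $Q$ be continuous, $2\pi$-periodic in $\theta$, and of zero mean in $\theta$. Then there is $\omega_0$ such that, for $\omega\ge\omega_0$, every solution of (12) on an interval $[0,T)$ with $A\le\bar A$ and $|\varrho|\le\varepsilon_0$ satisfies
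$$A(t)\le\mathrm e^{-\rho_*t}A(0)+\delta_*+\varepsilon,\qquad 0\le t<T.\qquad\square$$

**Proof:** *Step 1: orbit averages.* We have $\nabla A\cdot X=0$. Let $(E_1(s),P_1(s))$ be the orbit of $X$ on $\{A=1\}$, with period $T_1$. The relations $E=AE_1(s)$ and $P=A^NP_1(s)$ define smooth coordinates $(A,\ s\bmod T_1)$ on $\mathbb R^2\setminus\{0\}$. In these coordinates $X=A^{N-1}\partial_s$.

Since $(E_1P_1)'=P_1^2-NE_1^{2N}$ and $E_1^{2N}+P_1^2=1$, the orbit mean of $P_1^2$ is $N/(N+1)$. Also $\int_0^{T_1}P_1^2\,ds=\oint P_1\,dE_1=4I_N$. Hence
$$NT_1=4(N+1)I_N. \tag{13}$$

For fixed $\theta$, direct differentiation gives
$$P\,\partial_PA=\frac AN P_1^2,\qquad \nabla A\cdot Z=E_1^{N-1}(E_1^N-\phi P_1)=-\frac1N\frac{d}{ds}\big(P_1+\phi E_1^N\big).$$
On each half of the orbit, $E_1\ge0$ or $E_1\le0$, the point $(P_1,E_1^N)$ moves monotonically along half of the unit circle. The total variation of $P_1+\phi E_1^N$ over one period is therefore $4\sqrt{1+\phi^2}$. By (13), the orbit mean of $|\nabla A\cdot Z|$ is $\sqrt{1+\phi^2}/((N+1)I_N)$.

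It follows that
$$\mathcal G(\chi)=-c_*P\,\partial_PA+D\,\langle|\nabla A\cdot Z|\rangle$$
has orbit mean $-\rho_*(A-\delta_*)$. More precisely,
$$\mathcal G+\rho_*(A-\delta_*)=Ag_1(s)+g_2(s),$$
where $g_1,g_2$ are continuous, $T_1$-periodic and of zero mean. The function
$$\Gamma=A^{1-N}\int_0^s\big(Ag_1(s')+g_2(s')\big)\,ds'$$
is thus well defined and $C^1$ on $\mathbb R^2\setminus\{0\}$. It satisfies $\nabla\Gamma\cdot X=\mathcal G+\rho_*(A-\delta_*)$.

*Step 2: corrected amplitude.* Let $k\ge1$ and $V=A-\Gamma/k$. On the compact annulus $\mathcal A=\{\delta_*\le A\le\bar A\}$, equation (12) gives
$$\dot V\le-\rho_*(V-\delta_*)+H(\omega t,\chi)+C(k^{-1}+\varepsilon_0), \tag{14}$$
where $C$ is independent of $k,Q,\omega$, and
$$H=\nabla V\cdot Q+D\big(|\nabla A\cdot Z|-\langle|\nabla A\cdot Z|\rangle\big).$$
The function $H$ is continuous and has zero mean in $\theta$.

*Step 3: the dither term.* Fix $k$ and $Q$. On $\mathcal A$ we have $|\dot\chi|\le L$ and $|H|\le\bar H$, with $L$ and $\bar H$ independent of $\omega$. Let $\varpi$ be a modulus of continuity of $H$ in $\chi$ on $\mathcal A$.

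Suppose that $\chi$ stays in $\mathcal A$ on $[t_1,t]$. Split this interval into dither periods and one remainder. On each full period, freeze $\chi$ and the exponential weight at their left-endpoint values, so that the frozen integral vanishes. This yields
$$\left|\int_{t_1}^t\mathrm e^{-\rho_*(t-t')}H(\omega t',\chi(t'))\,dt'\right|\le\frac{\varpi(2\pi L/\omega)}{\rho_*}+\frac{4\pi\bar H}{\omega}. \tag{15}$$

Integrate (14), and use $|V-A|\le C/k$. Choose $k_0$ and $\varepsilon_0$ so that the terms in $k^{-1}+\varepsilon_0$ contribute at most $\varepsilon/2$. Then choose $\omega_0$ so that (15) is at most $\varepsilon/2$. We obtain
$$A(t)-\delta_*\le\mathrm e^{-\rho_*(t-t_1)}\big(A(t_1)-\delta_*\big)+\varepsilon .$$

If $A(t)\le\delta_*$, the lemma holds at $t$. Otherwise take $t_1$ to be the last earlier time at which $A=\delta_*$, or $t_1=0$ if there is none. ∎

## Appendix C. Proof of Theorem 2

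Take $\lambda$ so small that $c_*=\Lambda-(2l+r-1)\lambda$ satisfies
$$\frac{c_*}{N+1}\ge\rho,\qquad \delta_*:=\frac{D}{I_Nc_*}<\delta .$$
Put $\varepsilon=(\delta-\delta_*)/4$, $\bar A=\Delta+R+\delta+1$ and $k=|b|\sqrt\kappa$. We assume $k\ge1$ and $a\le1$. Constants denoted by $C$ are independent of $\kappa,a,\Omega,\omega$, the reference and the initial state.

### C.1 Coordinate Transformation

Define
$$\beta=-\sum_{j=1}^l\frac{\alpha_j\tilde z_j}{j\Omega}.$$
By (7) and $\sum_j\alpha_j=1$,
$$\dot\beta+\lambda\beta=v_f-\hat v. \tag{16}$$

Write the $x$-equations of (4) as $\dot x=A_0x+\boldsymbol\ell(\eta,y)+bBu$. Here $A_0$ is the upper shift matrix, $B$ is the last unit vector, and $\ell_1=-cy$. For a scalar signal $\varphi$, put
$$T_j\varphi=\sum_{i=0}^{j-1}A_0^{j-1-i}B\varphi^{(i)},\qquad\text{so that}\qquad \frac d{dt}T_j\varphi=A_0T_j\varphi+B\varphi^{(j)}-A_0^jB\varphi .$$
The first component of $T_j\varphi$ is zero for $j<r$ and equals $\varphi$ for $j=r$.

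Write $(s+\lambda)^{r-1}=\sum_{i=1}^rn_is^{r-i}$ and $\mathbf n=(n_1,\dots,n_r)$. Then $n_1=1$, $n_2=(r-1)\lambda$ and $\sum_in_iA_0^{r-i}B=\mathbf n$. Abbreviate $S=S(\omega t)$, and set
$$\xi=x-b\Big(aT_rS+\sum_{i=1}^rn_iT_{r-i}v_f+\mathbf n\beta\Big).$$
Using $A_0^r=0$ and (16), we obtain
$$\dot\xi=A_0\xi+\boldsymbol\ell(\eta,y)+b\,\mathbf n\hat v+b(A_0+\lambda I)\mathbf n\,\beta,\qquad y=\xi_1+b(aS+\beta). \tag{17}$$

The dither and its first $r-1$ derivatives vanish at $t=0$. Thus $\xi(0)-x(0)$ is a linear function of the initial resonator state alone. Choose $\mathcal U$ inside the unit ball and so small that $|\xi(0)-x(0)|\le1$.

As in the filtered transformations of [17], put $\zeta_i=\xi_i-n_i\xi_1$ for $2\le i\le r$, and $\zeta_{r+1}=0$. The signal $\hat v$ cancels in (17), leaving
$$\dot\zeta_i=\zeta_{i+1}-n_i\zeta_2+\ell_i(\eta,y)+L_i(\xi_1,y,\beta), \tag{18}$$
where the $L_i$ are linear and independent of $\kappa,a,\Omega,\omega$. The matrix multiplying $\zeta$ has characteristic polynomial $(s+\lambda)^{r-1}$, so it is Hurwitz.

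Finally, let $p=\zeta_2+(n_2-c)\xi_1+b\hat v$. Since $c_*=c+\gamma-n_2$,
$$
\begin{aligned}
\dot\xi_1&=p+\varrho_1,\qquad \varrho_1=b(n_2+\lambda)\beta-cb(aS+\beta),\\
\dot p&=-c_*p-bKe^{2N}S+\Big[\dot\zeta_2+(n_2-c)\varrho_1+\gamma\big(\zeta_2+(n_2-c)\xi_1\big)\Big].
\end{aligned}\tag{19}
$$
Set $\chi=(E,P)=(\xi_1-y_d,\ p/k)$. Then $e=E+abS+b\beta$.

### C.2 A Priori Bounds

Let $[0,T)$ be the maximal interval on which the solution exists, $A(\chi)<\bar A$ and $|\beta|<1$. The parameter choices in C.3 ensure that both inequalities hold at $t=0$.

On this interval $|\xi_1|,|y|\le C$. Assumption 3 gives $|\eta|\le C$, and (18) gives $|\zeta|,|\dot\zeta|\le C$. The bracket in (19) is therefore bounded by $C$.

Since $|p|\le k\bar A^N$, both $\hat v$ and $\dot{\hat v}$ are bounded independently of $\Omega$ and $\omega$. The vector $\pi_j=(z_j-\hat v,\ \tilde z_j)$ satisfies
$$\dot\pi_j=\begin{pmatrix}-\lambda&j\Omega\\-j\Omega&-\lambda\end{pmatrix}\pi_j-\begin{pmatrix}\dot{\hat v}+\lambda\hat v\\0\end{pmatrix}.$$
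Hence $|\pi_j|\le|\pi_j(0)|+\lambda^{-1}\sup|\dot{\hat v}+\lambda\hat v|$. It follows that
$$|\beta|\le C'/\Omega, \tag{20}$$
where $C'$ depends on $\kappa$ and $a$ but not on $\Omega$ or $\omega$.

Because $\langle S\rangle=0$, the binomial theorem gives
$$\frac{bK}{k}\big\langle(E+abS)^{2N}S\big\rangle=kNE^{2N-1}+O(ka).$$
Thus (19) has the form (12), with $\phi=0$, $d=-\dot y_d$ and
$$Q=\Big(0,\ -\frac{bK}{k}\Big[(E+abS)^{2N}S-\big\langle(E+abS)^{2N}S\big\rangle\Big]\Big).$$
The remainder satisfies
$$|\varrho|\le C\Big(\frac1k+ka+\frac{k|\beta|}{a}\Big). \tag{21}$$
The last term accounts for removing $b\beta$ from $e^{2N}$.

### C.3 Choice of Parameters

Let $k_0,\varepsilon_0$ be given by Lemma 2, and note that $|P(0)|\le C/k$. Choose the parameters as follows.

1. Take $\kappa$ so large that $k\ge k_0$, $C/k\le\varepsilon_0/3$ and $(C/k)^{1/N}\le\varepsilon$.
2. Take $a$ so small that $Cka\le\varepsilon_0/3$ and $|b|a\le\varepsilon/2$.
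3. Using (20), take $\Omega$ so large that $|\beta|\le1/2$, $|b\beta|\le\varepsilon/2$ and $Ck|\beta|/a\le\varepsilon_0/3$.
4. Take $\omega\ge\omega_0$, with $\omega_0$ given by Lemma 2 for this $k$ and $Q$.

Then $|\varrho|\le\varepsilon_0$ by (21), and $|e-E|\le\varepsilon$. Also
$$A(0)\le|E(0)|+|P(0)|^{1/N}\le|e(0)|+2\varepsilon<\bar A .$$
Lemma 2 gives, on $[0,T)$,
$$A(t)\le\mathrm e^{-\rho t}|e(0)|+\delta_*+3\varepsilon\le\bar A-1 .$$

Both inequalities defining $T$ therefore hold with a margin. All states are bounded on $[0,T)$, since $x$ is recovered linearly from $\xi$, the resonator states and the dither. Hence $T=\infty$. Finally, $|e|\le A+\varepsilon$ and $\delta_*+4\varepsilon=\delta$ give (8). ∎

## Appendix D. Proof of Theorem 3

Put $c_*=c-\lambda$ and $\zeta=x_2-bv-\lambda y$. Equations (3) and (4) give
$$\dot y=\zeta-c_*y+bv,\qquad \dot\zeta=-\lambda\zeta+\ell_2(\eta,y)+\lambda c_*y. \tag{22}$$

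Let
$$k=\frac{|b|\kappa}{\sqrt2},\qquad \phi(\theta)=\sqrt2\,\operatorname{sgn}(b)\cos\theta,\qquad P=\frac{\zeta-c_*y+b\hat v}{k}-\phi(\omega t)\,e^2 .$$
Since $K=\kappa\omega$, the two terms proportional to $\omega$ cancel in $\dot P$. We obtain
$$
\begin{aligned}
\dot e&=k(P+\phi e^2)+ab\sin\omega t-\dot y_d,\\
\dot P&=-c_*(P+\phi e^2)-2\phi e\,\dot e+\frac{\dot\zeta-c_*ab\sin\omega t}{k}.
\end{aligned}
$$

This is (12) for $\chi=(e,P)$, with $N=2$, $d=-\dot y_d$ and
$$
\begin{aligned}
Q&=\big(k\phi e^2+ab\sin\theta,\ \ -c_*\phi e^2-2k\phi eP-2k(\phi^2-1)e^3-2ab\,\phi e\sin\theta\big),\\
\varrho&=\big(0,\ (\dot\zeta-c_*ab\sin\omega t)/k\big).
\end{aligned}
$$
The field $Q$ has zero mean, because $\langle\phi\rangle=\langle\phi\sin\theta\rangle=0$ and $\langle\phi^2\rangle=1$. By Jensen's inequality, $\langle\sqrt{1+\phi^2}\rangle\le\sqrt2$. Hence $\delta_*<\delta$, and $\rho_*=c_*/3$.

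Put $\varepsilon=(\delta-\delta_*)/2$ and $\bar A=3^{1/4}(\Delta+R)+\delta+1$. While $A<\bar A$, we have $|y|\le\bar A+R$. Assumption 3 and (22) then bound $\eta$, $\zeta$ and $\dot\zeta$ independently of $\kappa$ and $\omega$. Thus $|\varrho|\le C/k$.

Initially, $|P(0)+\phi(0)e(0)^2|\le C/k$ and $\phi(0)^2=2$. Since $A^2=|(e^2,P)|$,
$$A(0)\le3^{1/4}|e(0)|+\sqrt{C/k}.$$

Choose $\kappa$ so large that $k\ge k_0$, $C/k\le\varepsilon_0$ and $\sqrt{C/k}\le\varepsilon$. Then take $\omega\ge\omega_0$. As long as $A<\bar A$, Lemma 2 yields
$$|e(t)|\le A(t)\le3^{1/4}\mathrm e^{-c_*t/3}|e(0)|+\delta\le\bar A-1 .$$
The level $\bar A$ is therefore never reached. The definitions of $P$ and $\zeta$ show that $\hat v$ and $x_2$ are bounded as well. The solution is forward complete and satisfies (9). ∎
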